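# The Cost of Dimension in Learning Latent Trees with Vector Variables Is Additive

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of samples needed to recover a Gaussian latent tree whose nodes are $l$-dimensional vectors. In known guarantees, a power of $l$ multiplies the other terms. We show that with clean data the dimension only adds $l$ samples. First, for the class of Zhang and Tan (2021), with $p$ observed nodes and information distances in $[\rho_{\min},\rho_{\max}]$, the minimax sample complexity is $l+\Theta(e^{2\rho_{\max}}\rho_{\min}^{-2}\log p)$. Corrupting $m$ entries per column costs $ml\,e^{\rho_{\max}}/\rho_{\min}$ further samples, up to a logarithmic factor. Second, we treat binary trees of any shape and depth with bounded edge lengths. A polynomial-time algorithm learns them from $l+O(\log p)$ samples when the canonical correlations on the edges are at least a constant $\theta>1/\sqrt2$. For smaller $\theta$, the surplus over $l$ is polynomial in $p$, and we find its exponent. Finally, we prove matching impossibility results.

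## 1 Introduction

A latent tree explains the dependence among observed variables through hidden variables arranged on a tree. Such models are used in phylogenetics, network tomography and multiscale signal processing. When each node is a vector of features, its dimension $l$ can be the largest parameter of the problem.

Most structure learning methods, including Recursive Grouping [2], reconstruct the tree from an additive information distance. Vector variables were treated in [3, 4], with sample complexities polynomial in the hidden dimension and in inverse singular values. Zhang and Tan [1] analyzed four distance-based algorithms for Gaussian vector variables under arbitrary corruptions, and raised the question of the optimal dependence on the diameter of the tree and on $\rho_{\max}$. Their upper bounds contain a factor $l^4$ and depend on the conditioning of the nodes. Their lower bound weakens as $l$ grows.

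A separate line of work reduces the dependence on depth by estimating hidden states. For discrete models in the Kesten–Stigum regime, $O(\log p)$ samples suffice on balanced trees [5] and on general trees with discretized edge lengths [6, 7]; see also [8]. The closest result for Gaussian models is due to Mossel, Roch and Sly [9]. For scalar variables on balanced trees, they obtain $O(\log^2p)$ samples inside this regime and a polynomial lower bound outside it. Their method uses fresh samples at each level. For vector variables, this would pay for the dimension once per level.

Firstly, we determine the sample complexity of the class studied in [1]. The key fact is that the plug-in information distance from $n$ samples obeys the error bound of a scalar estimate from $n-l$ samples. We also show that corruptions make the cost of dimension multiplicative.

Secondly, we extend the additive law to binary trees of arbitrary depth. We estimate each hidden node by a subspace of $\mathbb R^n$, using the same samples at all levels. Our analysis controls these estimates only on true subtrees. We therefore design a grouping algorithm that succeeds whatever values it receives on false subtrees. Even for $l=1$, the result improves [9] to $O(\log p)$ samples and removes the balance assumption.

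Finally, we prove matching lower bounds by showing that $l-1$ samples can be made useless.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. A *standard* matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive constants, which are absolute unless a dependence is stated. Running times count real arithmetic operations and singular value decompositions.

## 2 Preliminaries and problem statement

### 2.1 System model

Each node $v$ of a tree $\mathbb T$ carries a vector $\mathbf x_v\in\mathbb R^l$. These vectors are centered and jointly Gaussian, and the components of $\mathbb T-v$ are conditionally independent given $\mathbf x_v$. Every matrix $\mathbb E[\mathbf x_u\mathbf x_v^\top]$ is invertible. There are $p$ observed nodes, and each hidden node has at least three neighbors.

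The rows of $\mathbf X_v\in\mathbb R^{n\times l}$ are the values of $\mathbf x_v$ in $n$ independent samples. We call
$$N=n-l$$
the *surplus*. Under *level-$m$ corruption* [1], an adversary who knows the model and the samples overwrites up to $m$ entries in each of the $pl$ observed columns.

### 2.2 Information distance

Let $\sigma_1,\dots,\sigma_l\in(0,1]$ be the canonical correlations of $\mathbf x_u$ and $\mathbf x_v$. The information distance $\mathrm d(u,v)=-\sum_t\log\sigma_t$ is additive along paths [1, 4].

We identify an $l$-dimensional subspace of $\mathbb R^n$ with an $n\times l$ orthonormal basis matrix, and define
$$\hat{\mathrm d}(\mathbf U,\mathbf V)=-\log|\det\mathbf U^\top\mathbf V|,\quad \mu(\mathbf U,\mathbf V)=\sigma_{\min}(\mathbf U^\top\mathbf V),\quad \varphi(\mathbf U,\mathbf V)=l-\|\mathbf U^\top\mathbf V\|_F^2 .$$
We have $\varphi\le2\hat{\mathrm d}$. Also, $\sqrt\varphi$ is a metric, because $2\varphi(\mathbf U,\mathbf V)=\|\mathbf U\mathbf U^\top-\mathbf V\mathbf V^\top\|_F^2$.

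Let $\mathbf Z_v$ be the column space of $\mathbf X_v$. Substituting sample covariances into $\mathrm d(u,v)$ gives exactly $\hat{\mathrm d}(\mathbf Z_u,\mathbf Z_v)$. Changes of coordinates at $u$ and $v$ preserve these spaces. For a single pair of nodes we may therefore assume
$$\mathbf X_v=\mathbf X_u\mathbf C+\mathbf W\mathbf S,\qquad \mathbf C=\operatorname{diag}(\sigma_t),\quad \mathbf S=(\mathbf I-\mathbf C^2)^{1/2},\tag{1}$$
where $\mathbf X_u$ and $\mathbf W$ are independent standard matrices.

### 2.3 Classes of latent trees

**Definition 1.** The class $\mathcal T=\mathcal T(p,l,\rho_{\min},\rho_{\max})$ consists of the models in which all distances between distinct nodes lie in $[\rho_{\min},\rho_{\max}]$. We assume $p\ge6$, $0<\rho_{\min}\le1$ and $\rho_{\max}\ge4$, and put
$$\Psi=e^{\rho_{\max}}/\rho_{\min}.$$

This is the class of [1, Section 4]. It allows arbitrary degrees and observed internal nodes. The next class constrains only the edges.

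**Definition 2.** The class $\mathcal B=\mathcal B(p,l,f,g,\theta)$ consists of the models in which the observed nodes are the leaves, hidden nodes have degree three, and every edge has distance in $[f,g]$ and canonical correlations at least $\theta$. We assume $0<\theta<1$, $0<f\le g$ and $g\ge1$.

For either class, $n^*$ is the least $n$ for which some decoder recovers $\mathbb T$ with probability at least $2/3$, for every model and adversary. For $\mathcal B$ we take $m=0$.

## 3 Learning latent trees with a small surplus

### 3.1 Estimation of information distances

**Proposition 1.** Let $\tau=\sum_t(\sigma_t^{-2}-1)$, so that $\tau\le e^{2\mathrm d(u,v)}-1$. If $s\ge1$ and $N\ge500(1+\tau)s$, then
$$\mathbb P\Big(|\hat{\mathrm d}(\mathbf Z_u,\mathbf Z_v)-\mathrm d(u,v)|>22\sqrt{\tau s/N}\Big)\le2e^{-s}.$$

The statistic $e^{-\hat{\mathrm d}}$ is Hotelling's vector correlation [10]. Proposition 1 applies even when $n/l\to1$. In that regime the joint sample covariance is singular, and the log-determinant of a node covariance cannot be estimated consistently [11]. The proof expands a determinant into minors; see [12] for related moment computations.

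For corrupted data, note that at most $k=2ml$ rows of $(\mathbf X_u,\mathbf X_v)$ are affected. Let $\hat{\mathrm d}_I$ be the plug-in distance on the row set $I$. Search for a set $I_0$ of $n-k$ rows and a number $z$ such that $|\hat{\mathrm d}_I-z|\le\rho_{\min}/16$ for all $I\subset I_0$ of size $n-2k$.

**Proposition 2.** Consider a model in $\mathcal T$, with $m,s\ge1$ and $n\ge C(\Psi^2s+ml\Psi\log\Psi)$. With probability at least $1-4e^{-s}$, for every level-$m$ corruption the search succeeds and $|z-\mathrm d(u,v)|\le\rho_{\min}/8$.

### 3.2 Trees with bounded information distances

**Theorem 1.** Every tree in $\mathcal T$ can be recovered under level-$m$ corruption with probability at least $1-\eta$ if
$$n\ge l+C\Big(\Psi^2\log\frac p\eta+ml\,\Psi\log\Psi\Big).$$
For $m=0$, the decoder runs in polynomial time.

The bound does not involve the node covariances or the degrees. For $m\ge1$, the decoder uses the exhaustive search above.

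### 3.3 Midpoint estimates of hidden nodes

We now consider $\mathcal B$, where $\rho_{\max}$ grows with $p$. Root $\mathbb T$ at a leaf $o$.

- A *clade* is the rooted tree formed by a node $v\ne o$ and its descendants. The single leaf $o$ also counts as a clade. The *top clade* is rooted at the neighbor of $o$.
- A *candidate* is any rooted binary tree whose leaves are distinct observed nodes. It is *true* if it is a clade, and *false* otherwise.
- A candidate $A$ has $|A|$ leaves. Its two children $A_1,A_2$ are ordered by their smallest labels. For a single leaf we put $A_1=A_2=A$.

If $\mathbf U^\top\mathbf V$ is invertible, choose bases that make it symmetric positive definite, and let $\operatorname{mid}(\mathbf U,\mathbf V)$ be the column space of $\mathbf U+\mathbf V$. This is the geodesic midpoint of the two subspaces. Otherwise put $\operatorname{mid}(\mathbf U,\mathbf V)=\mathbf U$. Define
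$$\mathbf U_A=\mathbf Z_i\ \text{ if $A$ is the leaf $i$},\qquad \mathbf U_A=\operatorname{mid}(\mathbf U_{A_1},\mathbf U_{A_2})\ \text{ otherwise}.$$
This recursion uses no edge parameters, and it commutes with rotations of $\mathbb R^n$.

Let $\Delta(A,B)=\hat{\mathrm d}(\mathbf U_A,\mathbf U_B)$ if $\mu(\mathbf U_A,\mathbf U_B)\ge\mu_0$ and $\varphi(\mathbf U_A,\mathbf U_B)\le\varphi_1$, and let $\Delta(A,B)=\infty$ otherwise. As in [6, 9], a four-point formula cancels the biases of the hidden estimates. For disjoint candidates, put
$$D(A,B)=\frac{\Delta(A_1,B_1)+\Delta(A_2,B_2)-\Delta(A_1,A_2)-\Delta(B_1,B_2)}{2f'}.\tag{2}$$
We replace this value by $\infty$ if a term is infinite or if it exceeds $R+1$, where $R$ is a range parameter. The numbers $\mu_0,\varphi_1,f'$ are specified in Appendix C.

**Definition 3.** The function $D$ is *$(\beta,R)$-faithful* if the edges of $\mathbb T$ can be given lengths in $[1,\beta]$ with the following property. For disjoint clades $A,B$ whose roots are at distance $\lambda(A,B)$, either $|D(A,B)-\lambda(A,B)|\le1/20$, or $D(A,B)=\infty$ and $\lambda(A,B)>R$.

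**Proposition 3.** Let $\alpha\ge0$ satisfy $2^{\alpha+1/2}\theta>1$. There is $\beta=\beta(\theta,g/f)$ such that, for every $R\ge1$ and every model in $\mathcal B$, the function $D$ is $(\beta,R)$-faithful with probability at least $1-\eta$ if
$$N\ge C(\theta,\alpha,g/f,R)\,p^{4\alpha}\big(g+\log(p/\eta)\big).$$

### 3.4 Self-correcting grouping algorithm

Two clades can look like siblings when a deep, undiscovered subtree attaches between them. This difficulty, and the idea of undoing such merges later, appear in [6]. Here we must also allow false candidates to give arbitrary answers. We limit their influence with tokens.

A *forest* is a set of candidates that partitions the observed nodes, with $o$ on its own. Its *members* are these candidates and all their descendant subtrees. Let $\operatorname{top}_j(A)$ be the set of descendant subtrees of $A$ rooted at depth at most $j$, including $A$. Put
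$$(E|E')_A=\tfrac12\big(D(A,E)+D(A,E')-D(E,E')\big),$$
with value $\infty$ if a term is infinite.

**Algorithm 1** (parameters $H,r,\beta$). Start with the forest of single leaves. Repeat the following round $\lceil\log_2p\rceil+1$ times.

1. Give $H$ tokens to each member of the current forest $\mathcal F$. Start a new forest $\mathcal F'$ from the single leaves.
2. Whenever a candidate $A\ne o$ enters $\mathcal F'$, including an initial leaf, assign it a length $\hat\lambda(A)$:
   - A pair $S,S'$ of members of $\mathcal F$ is *eligible* if $A,S,S'$ are disjoint, both $S$ and $S'$ have a token, and $D(A',S),D(A',S')\le13\beta$ for all $A'\in\operatorname{top}_1(A)$.
   - Its *score* is the maximum of $(E|E')_A$ over $E\in\operatorname{top}_r(S)$ and $E'\in\operatorname{top}_r(S')$.
   - Choose an eligible pair of least score and remove one token from each of its two members. Let $\hat\lambda(A)$ be the score clipped to $[1,\beta]$. If no pair is eligible, put $\hat\lambda(A)=\beta$.
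3. For trees $A,B\ne o$ of $\mathcal F'$, consider their join $P=(A,B)$, giving length $\hat\lambda(E)$ to the edge above each proper subtree $E$. The join *fits* if, for all disjoint $E,E'\in\operatorname{top}_3(P)$, their distance in $P$ is within $1/2$ of $D(E,E')$. While some join fits, replace $A,B$ by $P$.
4. Replace $\mathcal F$ by $\mathcal F'$.

Finally, attach $o$ to the root of the remaining tree.

**Proposition 4.** For every $\beta\ge1$ there are $H,r,R$ such that Algorithm 1 returns $\mathbb T$ whenever $D$ is $(\beta,R)$-faithful.

Each round makes fewer than $p$ merges and polynomially many evaluations of $D$. Propositions 3 and 4 therefore give the following theorem.

**Theorem 2.** Let $\alpha\ge0$ satisfy $2^{\alpha+1/2}\theta>1$. Algorithm 1 recovers every tree in $\mathcal B$ in polynomial time, with probability at least $1-\eta$, if
$$n\ge l+C(\theta,\alpha,g/f)\,p^{4\alpha}\Big(g+\log\frac p\eta\Big).$$
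In particular, $l+O(g+\log(p/\eta))$ samples suffice when $\theta>1/\sqrt2$.

The constant depends on $f$ and $g$ only through their ratio, so the edge distances may grow with $l$. For example, if all canonical correlations on edges lie in a fixed compact subinterval of $(1/\sqrt2,1)$, then $O(l+\log p)$ samples suffice.

### 3.5 Comparison of sample complexities

The table includes the lower bounds of Section 4. We write $\nu=-2\log_2(2\theta^2)$. The bounds from [1] are for binary trees with unit variances. They are expressed through $\gamma_{\min}$, the least singular value of any cross-covariance.

| Setting | Earlier result | This paper |
|---|---|---|
| $\mathcal T$, clean data | $O(l^4\gamma_{\min}^{-2}\rho_{\min}^{-2}\log(pl))$ [1] | $l+\Theta(\Psi^2\log p)$ |
| $\mathcal T$, added cost of corruption | $O(ml^2\gamma_{\min}^{-1}\rho_{\min}^{-1}\log(pl))$ [1, appendix] | $ml\Psi$, within $O(\log\Psi)$ |
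| $\mathcal B$, $\theta>1/\sqrt2$ | $O(\log^2p)$ for $l=1$, balanced trees [9] | $l+\Theta(\log p)$ |
| $\mathcal B$, $\theta<1/\sqrt2$ | at least $p^{\Omega(1)}$ for $l=1$ [9] | $l+p^{\nu+o(1)}$ |

## 4 Impossibility results

**Theorem 3.** (a) For all $l\ge1$ and $m\ge0$,
$$n^*(\mathcal T)\ge l+c\,(\Psi^2\log p+ml\Psi).$$
(b) If $f\le\log(1/\theta)\le g$ and $p\ge C(\theta)$, then for all $l\ge1$,
$$n^*(\mathcal B)\ge l+c(\theta)\max\{\log p,\ p^{\nu}\}.$$

**Corollary 1.** With clean data, $n^*(\mathcal T)=l+\Theta(\Psi^2\log p)$, with absolute constants. For fixed $f,g,\theta$ as in Theorem 3(b), uniformly in $l$,
$$n^*(\mathcal B)=\begin{cases}l+\Theta(\log p),&\theta>1/\sqrt2,\\ l+p^{\nu+o(1)},&\theta\le1/\sqrt2.\end{cases}$$

The proof also shows that $c\Psi^2\log p$ samples are needed when every node covariance is the identity, already for binary trees with six leaves. Hence the factor $e^{2\rho_{\max}/l}$ in [1, Theorems 1 and 2] cannot hold in general for $l\ge2$. It enters there through the relation $\gamma_{\min}e^{\rho_{\max}/l}\ge\delta_{\min}^{1/l}$, where $\delta_{\min}$ bounds the node determinants from below. That relation is an additional restriction on the model, and it fails when one canonical correlation carries most of the distance.

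## 5 Conclusions and future work

For both classes, clean vector data cost $l$ samples plus a surplus with the same growth as in the scalar problem. For $\mathcal T$, corruption adds a term proportional to $ml$.

Several questions remain. We do not know an efficient estimator with the sample size of Proposition 2, or whether its factor $\log\Psi$ is needed. Theorem 2 assumes binary trees and clean data. At $\theta=1/\sqrt2$, we only locate the surplus between $\log p$ and $p^{o(1)}$.

## References

[1] F. Zhang and V. Y. F. Tan. Robustifying algorithms of learning latent trees with vector variables. *NeurIPS*, 2021.

[2] M. J. Choi, V. Y. F. Tan, A. Anandkumar and A. S. Willsky. Learning latent tree graphical models. *JMLR*, 2011.

[3] A. Anandkumar, K. Chaudhuri, D. Hsu, S. M. Kakade, L. Song and T. Zhang. Spectral methods for learning multivariate latent tree structure. *NeurIPS*, 2011.

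[4] F. Huang et al. Guaranteed scalable learning of latent tree models. *UAI*, 2019.

[5] E. Mossel. Phase transitions in phylogeny. *Trans. Amer. Math. Soc.*, 2004.

[6] C. Daskalakis, E. Mossel and S. Roch. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. *Probab. Theory Related Fields*, 2011.

[7] S. Roch and A. Sly. Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probab. Theory Related Fields*, 2017.

[8] R. Mihaescu, C. Hill and S. Rao. Fast phylogeny reconstruction through learning of ancestral sequences. *Algorithmica*, 2013.

[9] E. Mossel, S. Roch and A. Sly. Robust estimation of latent tree graphical models: inferring hidden states with inexact parameters. *IEEE Trans. Inform. Theory*, 2013.

[10] H. Hotelling. Relations between two sets of variates. *Biometrika*, 1936.

[11] T. T. Cai, T. Liang and H. H. Zhou. Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. *J. Multivariate Anal.*, 2015.

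[12] M. Drton, H. Massam and I. Olkin. Moments of minors of Wishart matrices. *Ann. Statist.*, 2008.

[13] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[14] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[15] N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[16] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[17] J. M. Dickey. Matricvariate generalizations of the multivariate $t$ distribution and the inverted multivariate $t$ distribution. *Ann. Math. Statist.*, 1967.

## Appendix A. Standard tools

**(T1)** A polynomial $Q$ of degree $j$ in independent standard Gaussians satisfies $\|Q\|_q\le(q-1)^{j/2}\|Q\|_2$ for $q\ge2$ [13].

**(T2)** Let $\mathbf G$ be a standard $a\times b$ matrix, and let $\mathbf A,\mathbf B$ be fixed. Then $\mathbb E\|\mathbf A^\top\mathbf G\mathbf B\|\le\|\mathbf A\|_F\|\mathbf B\|+\|\mathbf A\|\|\mathbf B\|_F$. Each of the bounds
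$$\|\mathbf G\mathbf B\|\le\|\mathbf B\|(\sqrt a+\sqrt{2s})+\|\mathbf B\|_F,\qquad \sigma_{\min}(\mathbf G)\ge\sqrt a-\sqrt b-\sqrt{2s}$$
fails with probability at most $e^{-s}$ [14, 15].

**(T3)** Let $N\ge3$. Under Haar measure on $SO(N)$, a function that is $L$-Lipschitz in the Frobenius norm is within $CL\sqrt{s/N}$ of its mean with probability at least $1-2e^{-s}$ [16].

**(T4)** Let $\mathbf X$ be a standard $n\times l$ matrix. By Gram–Schmidt, a principal minor of order $j$ of $(\mathbf X^\top\mathbf X)^{-1}$ is a product of independent variables $1/\chi^2_{N+1},\dots,1/\chi^2_{N+j}$. For integers $1\le q\le N/4$, the chi-square moment formulas give $\|1/\chi_k^2\|_q\le2/N$ for $k\ge N$, and $\|\chi_k^2\|_q\le2N$ for $k\in\{N,N+1\}$.

Consequently, a convex combination of possibly dependent $\chi^2_N$ or $\chi^2_{N+1}$ variables lies in $[N/4,4N]$, and that of their reciprocals lies in $[1/(4N),4/N]$, except with probability $2^{1-\lfloor N/4\rfloor}$. The upper bounds follow from the Minkowski and Markov inequalities. The lower bounds then follow from Jensen's inequality.

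## Appendix B. Proofs of results in Sections 3.1 and 3.2

**Proof of Proposition 1.** Use (1), and write $\mathbf X=\mathbf X_u$, $\mathbf Y=\mathbf X_v$ and $\boldsymbol\Lambda=\mathbf S\mathbf C^{-1}$. Then $\|\boldsymbol\Lambda\|_F^2=\tau$. With $\mathbf M=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathbf W$, we have
$$Q:=\frac{\det\mathbf X^\top\mathbf Y}{\det\mathbf X^\top\mathbf X\,\det\mathbf C}=\det(\mathbf I+\mathbf M\boldsymbol\Lambda)=1+\sum_{j=1}^lQ_j,\qquad Q_j=\sum_{|J|=j}\det\boldsymbol\Lambda_{JJ}\det\mathbf M_{JJ}.$$

Condition on $\mathbf X$. The minor $\det\mathbf M_{JJ}$ is multilinear in the columns of $\mathbf W$ indexed by $J$, so distinct minors are orthogonal. Its second moment is $j!\det[(\mathbf X^\top\mathbf X)^{-1}]_{JJ}$.

Choose an even integer $q\in[s,2s]$. Apply (T1) conditionally, followed by Minkowski's inequality and (T4):
$$\|Q_j\|_q^2\le q^j\,j!\sum_{|J|=j}(\det\boldsymbol\Lambda_{JJ})^2\,\big\|\det[(\mathbf X^\top\mathbf X)^{-1}]_{JJ}\big\|_{q/2}\le\Big(\frac{2q\tau}N\Big)^j .$$
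Summing over $j$ gives $\|Q-1\|_q\le4\sqrt{\tau s/N}$. By Markov's inequality, $|Q-1|\le11\sqrt{\tau s/N}\le1/2$ except with probability $e^{-s}$.

The same holds for the ratio $Q'$ obtained by exchanging $\mathbf X$ and $\mathbf Y$. The claim follows from $\hat{\mathrm d}-\mathrm d=-\frac12\log(QQ')$. ∎

**Lemma 5.** Let $\boldsymbol\Gamma,\boldsymbol\Gamma'$ be joint covariance matrices of two $l$-dimensional vectors, where the four blocks of $\boldsymbol\Gamma$ are invertible. Let $\mathrm d,\mathrm d'$ be their information distances. If $(1-\gamma)\boldsymbol\Gamma\preceq\boldsymbol\Gamma'\preceq\boldsymbol\Gamma$ with $\gamma\le1/2$, then $|e^{-\mathrm d'}-e^{-\mathrm d}|\le\gamma$.

*Proof.* Let $q_\pm$ be the quadratic form of $\boldsymbol\Gamma$ at $(\mathbf a,\pm\mathbf b)$. The canonical correlations are the top $l$ min–max values of
$$\frac{q_+-q_-}{q_++q_-}=\tanh\Big(\frac12\log\frac{q_+}{q_-}\Big).$$
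Passing to $\boldsymbol\Gamma'$ shifts the argument of $\tanh$ by at most $\gamma$. By Courant–Fischer, each $\operatorname{artanh}\sigma_t$ moves by at most $\gamma$, and correlations equal to one stay equal to one.

Interpolate linearly in these coordinates, and write $d_t=-\log\sigma_t$. By superadditivity of $\sinh$, the derivative of $\prod_t\sigma_t$ is at most
$$\gamma e^{-\sum_td_t}\sum_t2\sinh d_t\le\gamma e^{-\sum_td_t}\,2\sinh\Big(\sum_td_t\Big)\le\gamma$$
in absolute value. ∎

**Proof of Proposition 2.** Consider the data before corruption. By Proposition 1, the plug-in distance on all rows has error at most $\rho_{\min}/32$.

Whiten the joint rows on their support, which has dimension at most $2l$. By (T2), their Gram matrix is at least $(n/4)\mathbf I$. By (T2) and a union bound, every set of $2k$ rows has a Gram matrix of norm at most $C(k\log(en/k)+s)$. These three events fail with total probability at most $4e^{-s}$.

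Deleting any $2k$ rows therefore satisfies the hypothesis of Lemma 5 with
$$\gamma=C\,\frac{k\log(en/k)+s}{n}\le\frac c\Psi .$$
Here $c$ is as small as we wish if the constant in the proposition is large. Hence every set $I$ of $n-2k$ clean rows has $|\hat{\mathrm d}_I-\mathrm d|\le\rho_{\min}/16$.

Any $n-k$ uncorrupted rows, together with $z=\mathrm d$, thus pass the search. Any $I_0$ that passes contains $n-2k$ uncorrupted rows, so its value $z$ has error at most $\rho_{\min}/8$. ∎

**Proof of Theorem 1.** Propositions 1 and 2 and a union bound give all observed distances within $\rho_{\min}/8$. We finish with the classical Farris transform.

Root the tree at an observed node $o$. The number $h(i,j)=\frac12(\mathrm d(o,i)+\mathrm d(o,j)-\mathrm d(i,j))$ is the depth of the lowest common ancestor $v$ of $i$ and $j$. An observed node $i'$ in the subtree of $v$ has $h(i,i')\ge h(i,j)$. Every other observed node has $h(i,i')\le h(i,j)-\rho_{\min}$.

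These differences are estimated within $3\rho_{\min}/8$, so thresholding finds the observed nodes in the subtree of $v$. Every node arises as such a $v$, allowing $i=j$, and distinct nodes give distinct sets. Inclusion among these sets determines $\mathbb T$. ∎

## Appendix C. Proofs of results in Section 3.3

We first control the subspaces at the two ends of an edge.

**Lemma 6.** There is $C_\theta\ge1$ with the following property. Let $\theta/2\le\theta_2<\theta$, $s\ge1$ and $N\ge C(\theta,\theta_2)(g+s)$. For each edge $uv$ of a model in $\mathcal B$, with probability at least $1-Ce^{-s}$,
$$\mu(\mathbf Z_u,\mathbf Z_v)\ge\theta_2,\qquad f/C_\theta\le\hat{\mathrm d}(\mathbf Z_u,\mathbf Z_v)\le C_\theta g .$$

*Proof.* Put $\zeta=((g+s)/N)^{1/4}$, which we may assume is small. Implied constants depend only on $\theta$, and each probabilistic estimate below fails with probability at most $Ce^{-s}$.

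Use (1) with $\mathbf Y=\mathbf X_v$, noting that $2\theta^2f\le\|\mathbf S\|_F^2\le2g$. In coordinates adapted to $\mathbf Z_u\oplus\mathbf Z_u^\perp$, the matrix $\mathbf Y$ has blocks $\mathbf Y_1$ and $\mathbf G\mathbf S$. The block $\mathbf Y_1$ is almost surely invertible, and $\mathbf G$ is a standard $N\times l$ matrix independent of it.

Put $\mathbf B=\mathbf S\mathbf Y_1^{-1}$. The tangents of the principal angles between $\mathbf Z_u$ and $\mathbf Z_v$ are the singular values of $\mathbf G\mathbf B$, padded with zeros. Moreover,
$$\boldsymbol\Omega:=\mathbf S(\mathbf Y^\top\mathbf Y)^{-1}\mathbf S=\mathbf B(\mathbf I+\mathbf B^\top\mathbf G^\top\mathbf G\mathbf B)^{-1}\mathbf B^\top.\tag{3}$$

*Bounds on $\boldsymbol\Omega$.* Since $\mathbf Y$ is standard, (T4) gives $N\operatorname{tr}\boldsymbol\Omega\asymp\|\mathbf S\|_F^2$.

Let $k=\lceil\zeta^2N\rceil$. Take further independent standard matrices $\boldsymbol\Gamma$ and $\mathbf H$, of sizes $l\times k$ and $(N+k)\times k$. The matrices $(\mathbf Y^\top\mathbf Y)^{-1/2}\boldsymbol\Gamma$ and $\boldsymbol\Gamma(\mathbf H^\top\mathbf H)^{-1/2}$ have the same law, with density proportional to $\det(\mathbf I+\mathbf M\mathbf M^\top)^{-(n+k)/2}$ at $\mathbf M$ [17].

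Test the first representation against a top eigenvector of $\boldsymbol\Omega$, and apply (T2) to the second. This gives
$$\|\boldsymbol\Omega\|^{1/2}(\sqrt k-1-\sqrt{2s})\le\|\mathbf S(\mathbf Y^\top\mathbf Y)^{-1/2}\boldsymbol\Gamma\|\le\frac{\|\mathbf S\|(\sqrt k+\sqrt{2s})+\|\mathbf S\|_F}{\sqrt{N+k}-\sqrt k-\sqrt{2s}}.$$
Thus $N\|\boldsymbol\Omega\|\le1-\theta^2+O(\zeta)$.

*Bounds on $\mathbf B$.* Let $b_1\ge b_2\ge\cdots$ be its singular values, with left singular vectors $\mathbf u_t$. Given $\mathbf B$, each $y_t=\|\mathbf G\mathbf u_t\|^2$ has law $\chi_N^2$. By (3) and Jensen's inequality,
$$\mathbf u_t^\top\boldsymbol\Omega\mathbf u_t\ge\frac{b_t^2}{1+b_t^2y_t}.$$
For $t=1$, the bound $y_1\le N(1+O(\zeta))$ yields $Nb_1^2\le\theta^{-2}-1+O(\zeta)$.

By (T4), $\|\mathbf G\mathbf B\|_F^2=\sum_tb_t^2y_t$ is within a factor four of $N\|\mathbf B\|_F^2$. Summing the last display over $t$ and using Jensen's inequality again, we obtain
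$$\frac{\|\mathbf B\|_F^2}{1+4Nb_1^2}\le\operatorname{tr}\boldsymbol\Omega\le\|\mathbf B\|_F^2 .$$
Hence $\|\mathbf G\mathbf B\|_F^2\asymp N\|\mathbf B\|_F^2\asymp\|\mathbf S\|_F^2$. Now (T2) gives $\|\mathbf G\mathbf B\|^2\le\theta^{-2}-1+O(\zeta)$. The lemma follows from
$$\mu=(1+\|\mathbf G\mathbf B\|^2)^{-1/2},\qquad \hat{\mathrm d}=\tfrac12\log\det(\mathbf I+\mathbf B^\top\mathbf G^\top\mathbf G\mathbf B)\asymp\|\mathbf G\mathbf B\|_F^2.\qquad∎$$

Next we prove an empirical Markov property. Fix $K\ge1$ and $0<\xi\le1/4$. For a triple $(\mathbf U,\mathbf Z,\mathbf V)$, let $\mathbf U_\perp,\mathbf V_\perp\in\mathbb R^{N\times l}$ be the coordinates of the projections of $\mathbf U,\mathbf V$ onto $\mathbf Z^\perp$. Then
$$\mathbf U^\top\mathbf V=\mathbf F+\mathbf E,\qquad \mathbf F=\mathbf U^\top\mathbf Z\mathbf Z^\top\mathbf V,\qquad \mathbf E=\mathbf U_\perp^\top\mathbf V_\perp .$$
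Note that $\|\mathbf U_\perp\|_F^2=\varphi(\mathbf U,\mathbf Z)$ and $\|\mathbf U_\perp\|^2=1-\mu(\mathbf U,\mathbf Z)^2$.

The triple is *short* if $\varphi(\mathbf U,\mathbf Z),\varphi(\mathbf V,\mathbf Z)\le Kg$. It is *regular* if
$$\|\mathbf E\|\le\xi,\qquad \|\mathbf E\|_F^2\le\xi^2g,\qquad |\operatorname{tr}\mathbf M\mathbf E|\le\xi g\|\mathbf M\|\ \text{ for }\mathbf M\in\{\mathbf F^\top,\mathbf F^{-1},\mathbf Q^\top\}.\tag{4}$$
Here $\mathbf Q$ is the orthogonal polar factor of $\mathbf F$, and the trace conditions are required only if $\mathbf F$ is invertible. These conditions do not depend on the choice of bases.

The triple is *separated* if $\mathbf Z=\mathbf Z_v$ for a node $v$, each of $\mathbf U,\mathbf V$ is some $\mathbf Z_w$ or some $\mathbf U_A$ with $A$ a clade, and no component of $\mathbb T-v$ contributes data to both.

**Lemma 7.** If $N\ge CK^2\xi^{-2}(g+\log(p/\eta))$, then with probability at least $1-\eta/2$ every short separated triple is regular.

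*Proof.* There are $O(p^3)$ separated triples. Fix one and condition on $\mathbf X_v$. The data defining $\mathbf U$ are a matrix with columns in $\mathbf Z_v$ plus a matrix with i.i.d. centered Gaussian rows. They are independent of the data defining $\mathbf V$.

Since $\mathbf U$ commutes with rotations, applying an independent Haar rotation of $\mathbf Z_v^\perp$ to $\mathbf U$ preserves the joint law. This rotation fixes $\mathbf F$ and preserves shortness. It therefore suffices to treat $\mathbf E=\mathbf U_\perp^\top\mathbf O\mathbf V_\perp$ for a fixed short triple, with $\mathbf O$ Haar on $SO(N)$.

We have $\mathbb E\,\mathbf E=0$ and $\mathbb E\|\mathbf E\|_F^2\le K^2g^2/N$. For the operator norm, write a standard $N\times N$ matrix as a Haar element of $O(N)$ times an independent positive matrix, whose mean is $c_N\mathbf I$ with $c_N\ge c\sqrt N$. Jensen's inequality and (T2) give $\mathbb E\|\mathbf E\|\le C\sqrt{Kg/N}$. Restricting to $SO(N)$ costs at most a factor two.

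Both norms of $\mathbf E$ are $1$-Lipschitz in $\mathbf O$, and $\operatorname{tr}\mathbf M\mathbf E$ is $\|\mathbf M\|\sqrt{Kg}$-Lipschitz. Apply (T3) with $s=\log(Cp^3/\eta)$ and take a union bound. ∎

**Lemma 8.** Let $(\mathbf U,\mathbf Z,\mathbf V)$ be regular. Put $\sigma=\sigma_{\min}(\mathbf F)$ and $\Phi=\varphi(\mathbf U,\mathbf Z)+\varphi(\mathbf V,\mathbf Z)$.

(a) We have $|\mu(\mathbf U,\mathbf V)-\sigma|\le\xi$ and $\mu(\mathbf U,\mathbf Z)\mu(\mathbf Z,\mathbf V)\le\sigma\le\mu(\mathbf U,\mathbf Z)$.

(b) If $\sigma\ge2\xi$, then $\varphi(\mathbf U,\mathbf V)\le\Phi+2\xi g$ and
$$|\hat{\mathrm d}(\mathbf U,\mathbf V)-\hat{\mathrm d}(\mathbf U,\mathbf Z)-\hat{\mathrm d}(\mathbf Z,\mathbf V)|\le2\xi g/\sigma .$$

(c) Suppose $\mu(\mathbf U,\mathbf Z)\ge x>0$, $\mu(\mathbf V,\mathbf Z)\ge y>0$ and $xy\ge2\xi$. Then $\mathbf W=\operatorname{mid}(\mathbf U,\mathbf V)$ satisfies
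$$\mu(\mathbf W,\mathbf Z)^2\ge\frac{(x+y)^2-4\xi}{2+2xy},\qquad \varphi(\mathbf W,\mathbf Z)\le\frac{\Phi+4\xi g}{2+xy}.$$

*Proof.* Part (a) follows from the singular value inequalities for sums and products.

For (b), the matrix $\mathbf F$ is a product of two contractions, so $l-\|\mathbf F\|_F^2\le\Phi$. Expanding $\|\mathbf F+\mathbf E\|_F^2$ gives the first claim. For the second, apply (4) and the inequality
$$|\log\det(\mathbf I+\mathbf M)-\operatorname{tr}\mathbf M|\le\|\mathbf M\|_F^2\qquad(\|\mathbf M\|\le1/2)$$
to $\mathbf M=\mathbf F^{-1}\mathbf E$.

For (c), choose bases in which $\mathbf F+\mathbf E$ is symmetric positive definite. Then $\operatorname{tr}(\mathbf F+\mathbf E)\ge\operatorname{tr}\mathbf Q^\top(\mathbf F+\mathbf E)$, and so
$$\frac\sigma2\|\mathbf Q-\mathbf I\|_F^2\le\operatorname{tr}(\mathbf Q-\mathbf I)^\top\mathbf F\le\|\mathbf Q-\mathbf I\|_F\|\mathbf E\|_F .$$
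Therefore $\operatorname{tr}\mathbf E\le\operatorname{tr}\mathbf Q^\top\mathbf E+2\|\mathbf E\|_F^2/\sigma\le2\xi g$.

An orthonormal basis of the midpoint is $\mathbf W=(\mathbf U+\mathbf V)(2\mathbf I+2\mathbf F+2\mathbf E)^{-1/2}$. It follows that
$$\|\mathbf W_\perp\|^2\le\frac{2-x^2-y^2+2\xi}{2+2xy-2\xi},\qquad \|\mathbf W_\perp\|_F^2\le\frac{\Phi+4\xi g}{2+2xy-2\xi}.$$
These bounds imply (c). ∎

**Proof of Proposition 3.** Choose $\theta_1\in[\theta/2,\theta)$ and $c_0\in(0,1]$ with $2^{\alpha+1/2}\theta_1\ge1+c_0^2$. Put $\theta_2=(\theta+\theta_1)/2$ and
$$f'=f/C_\theta,\qquad g'=C_\theta g,\qquad \beta=g'/f',\qquad k_0=\lceil R+2\beta+3\rceil .$$
Let $\varphi_0=6g'/(\theta_1c_0)^2$ if $\alpha=0$, and $\varphi_0=3g'\log_2p$ otherwise. Finally, put
$$\varphi_1=2\varphi_0+3g'(k_0+1),\quad K=10\varphi_1/g,\quad \mu_0=\tfrac12\theta_1^{k_0}c_0^2p^{-2\alpha},\quad \xi=c_1\mu_0,$$
where $c_1>0$ is sufficiently small in terms of $\theta,\alpha,g/f,R$.

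We work on the event that Lemma 6 holds for all edges and Lemma 7 holds. For $\alpha=0$, the stated surplus gives this event probability at least $1-\eta$. For $\alpha>0$, the factor $K^2$ contributes $\log^2p$. We absorb it by making all the choices above with a slightly smaller admissible value of $\alpha$. All triples used below are separated.

*Step 1: quality of the estimates.* We claim that every clade $A$, with root $a$, satisfies
$$\mu(\mathbf U_A,\mathbf Z_a)\ge c_0|A|^{-\alpha},\qquad \varphi_A:=\varphi(\mathbf U_A,\mathbf Z_a)\le\varphi_0.\tag{5}$$
This is clear for leaves. Otherwise, let $a_i$ be the root of $A_i$. By induction, $(\mathbf U_{A_i},\mathbf Z_{a_i},\mathbf Z_a)$ is short. Lemma 8(a) and (b) give
$$\mu(\mathbf U_{A_i},\mathbf Z_a)\ge x_i:=\theta_1c_0|A_i|^{-\alpha},\qquad \varphi(\mathbf U_{A_i},\mathbf Z_a)\le\varphi_{A_i}+2g'+2\xi g .$$
Apply Lemma 8(c) to $(\mathbf U_{A_1},\mathbf Z_a,\mathbf U_{A_2})$. For small $c_1$, convexity of $t^{-\alpha}$ gives
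$$\mu(\mathbf U_A,\mathbf Z_a)\ge\frac{x_1+x_2}{\sqrt2(1+c_0^2)}\ge\frac{2^{\alpha+1/2}\theta_1}{1+c_0^2}\,c_0|A|^{-\alpha}\ge c_0|A|^{-\alpha}.$$
The same lemma gives
$$\varphi_A\le\frac{\varphi_{A_1}+\varphi_{A_2}+6g'}{2+x_1x_2}.$$
For $\alpha=0$, this recursion preserves the bound $\varphi_0$. For any $\alpha$, it preserves the bound $3g'\log_2|A|$, by concavity of the logarithm. This proves (5).

*Step 2: nearby clades.* Give the edge $uv$ the length $\hat{\mathrm d}(\mathbf Z_u,\mathbf Z_v)/f'\in[1,\beta]$, and let $\lambda$ be the resulting path metric. Put $\kappa_A=\hat{\mathrm d}(\mathbf U_A,\mathbf Z_a)$. Let $a=v_0,\dots,v_k=b$ be the path between the roots of disjoint clades $A,B$.

Apply Lemma 8 successively to the triples $(\mathbf U_A,\mathbf Z_{v_i},\mathbf Z_{v_{i+1}})$. For $i\le\min\{k,k_0\}$, we obtain
$$\mu(\mathbf U_A,\mathbf Z_{v_i})\ge\theta_1^ic_0p^{-\alpha},\qquad \varphi(\mathbf U_A,\mathbf Z_{v_i})\le\varphi_0+3g'i,$$
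$$|\hat{\mathrm d}(\mathbf U_A,\mathbf Z_{v_i})-\kappa_A-f'\lambda(a,v_i)|\le4c_1gi.\tag{6}$$
Choose $c_1$ so that $4c_1g(k_0+2)\le f'/40$. If $k\le k_0$, one more application, to $(\mathbf U_A,\mathbf Z_b,\mathbf U_B)$, shows that $\Delta(A,B)$ is finite and
$$|\Delta(A,B)-\kappa_A-\kappa_B-f'\lambda(A,B)|\le f'/40.\tag{7}$$

*Step 3: distant clades.* Suppose that $k>k_0$ and $\Delta(A,B)$ is finite. The triangle inequality for $\sqrt\varphi$ gives $\varphi(\mathbf U_A,\mathbf Z_b)\le4\varphi_1$, and then $\varphi(\mathbf Z_{v_{k_0}},\mathbf Z_b)\le9\varphi_1$.

Thus $(\mathbf U_A,\mathbf Z_b,\mathbf U_B)$ and $(\mathbf U_A,\mathbf Z_{v_{k_0}},\mathbf Z_b)$ are both short. By Lemma 8(a), their values of $\sigma$ are at least $\mu_0-\xi$ and $\mu_0-2\xi$. Apply Lemma 8(b) to both, use (6), and discard the nonnegative term $\hat{\mathrm d}(\mathbf Z_{v_{k_0}},\mathbf Z_b)$. This yields
$$\Delta(A,B)\ge\kappa_A+\kappa_B+k_0f'-f'/40.\tag{8}$$

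*Step 4: faithfulness.* In (2), the pairs $A_1,B_1$ and $A_2,B_2$ are joined by the same number of edges. If this number is at most $k_0$, the biases in (7) cancel, and (2) is within $1/20$ of $\lambda(A,B)$. It is then replaced by $\infty$ only if $\lambda(A,B)>R$.

Otherwise $\lambda(A,B)>R$. By (7) and (8), either a term of (2) is infinite, or its value is at least $k_0-2\beta-1/20>R+1$. In both cases $D(A,B)=\infty$. ∎

## Appendix D. Proofs of results in Section 3.4

**Proof of Proposition 4.** Put
$$\delta=\tfrac1{20},\quad M=\lceil3\cdot2^{14\beta}\rceil,\quad H=48M,\quad r=\lceil\log_2(46H)\rceil,\quad R=\beta(2r+19).$$
At most $M$ nodes of $\mathbb T$ lie within distance $14\beta$ of a given node.

For a forest $\mathcal F$, let $a$ count the minimal clades that are not members, and let $b$ count the minimal false members. Let $a',b'$ be these counts after one round. We show that
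$$a'+b'\le(a+b)/2.\tag{9}$$
Initially $a+b\le p$. Thus (9) implies that the final forest contains every clade, which proves the proposition.

*Step 1: a counting bound.* The *rank* of a member is the least depth at which it has a true subtree. The false members form a forest with $b$ leaves, so at most $b$ of them have two false children. Each member of rank greater than $j+1$ has two children of rank greater than $j$. Hence, for $j\ge1$,
$$\#\{\text{members of rank}>j\}\le2^{1-j}b.\tag{10}$$
The same argument in $\mathbb T$ shows that at most $2^{1-j}a$ clades $A$ have no member of $\mathcal F$ in $\operatorname{top}_j(A)$.

*Step 2: few lengths are wrong.* Consider a true member $A$ of $\mathcal F'$, other than $o$ and the top clade. Let $\lambda(A)$ be the length of the edge above it. Call $A$ *bad* if $|\hat\lambda(A)-\lambda(A)|>3\delta/2$, and let $w$ be the number of bad members.

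Where possible, designate two true members of $\mathcal F$ for $A$. The first lies within depth eight of the sibling of $A$ in $\mathbb T$. The second lies within depth eight of the sibling of its parent, or is $o$ if that parent is the top clade.

If both have tokens, this pair is eligible and has score at most $\lambda(A)+3\delta/2$. Conversely, any eligible pair with both ranks at most $r$ has score at least $\lambda(A)-3\delta/2$. Indeed, its score includes a term with $E,E'$ true, and the paths from $A$ to both use the edge above $A$.

A bad member therefore falls into one of three cases.

1. *It has no designated pair.* By Step 1, this applies to at most $3\cdot2^{-7}a\le a/23$ members.
2. *It takes a token from a member of rank greater than $r$.* By (10), this applies to at most $H2^{1-r}b\le b/23$ members.
3. *One of its designated members runs out of tokens.* A true member $S$ gives at most $2M$ tokens to new members of rank at most one, since each of these is, or is the parent of, a clade within distance $14\beta$ of $S$. By (10), new members of higher rank take at most $2b'$ tokens in total. So at most $2b'/(46M)$ true members run out. Each is designated at most $M$ times, giving at most $b'/23$ cases.

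Consequently,
$$w\le(a+b+b')/23.\tag{11}$$

*Step 3: false merges.* The children $A,B$ of a minimal false member are clades that are not siblings. Thus $\lambda(A,B)\ge\lambda(A)+\lambda(B)+1$. If neither is bad, the fit condition gives $\lambda(A,B)\le\lambda(A)+\lambda(B)+14\delta$, a contradiction. Hence $b'\le w$.

*Step 4: missing clades.* The minimal clades missing from $\mathcal F'$ are disjoint, and both children of each are members of $\mathcal F'$. Fix one, with root $v$.

Suppose first that both children are whole trees of $\mathcal F'$. Their join does not fit. It must contain a bad member, since otherwise every discrepancy in the fit condition is at most $\delta+6(3\delta/2)=1/2$. There are at most $w$ such cases.

Otherwise, one child $A$ has a false parent $P=(A,B)$ in $\mathcal F'$. There are at most $2b'$ cases with $B$ true. When $B$ is false, $P$ determines $A$. There are then at most $b'$ cases in which $B$ has two false children, at most $b'$ in which $P$ has no parent, and at most $2b'$ in which $P$ has a false sibling.

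In the remaining cases, $B$ has a true child $A^-$ and $P$ has a true sibling $A^+$. We claim that one of $A,A^-,A^+$ is bad. Suppose not.

All three lie in $\operatorname{top}_3$ of the parent of $P$, which fits. Their pairwise distances in $\mathbb T$ and in $\mathcal F'$ therefore agree within $11\delta$. Hence their distances to their median agree within $33\delta/2$.

In $\mathcal F'$, the median is the root of $P$. Its distance from $A$ is $\hat\lambda(A)$, and its distance from $A^\pm$ is at least $\hat\lambda(A^\pm)+1$. In $\mathbb T$, the median is thus within $\lambda(A)+18\delta<\lambda(A)+1$ of $A$, so it is $v$. Its distance from $A^\pm$ is at least $\lambda(A^\pm)+1-18\delta>\lambda(A^\pm)$.

It follows that one of $A^\pm$ is a proper subtree of the other child of $v$. That child is a member of $\mathcal F'$, so all its proper subtrees have true parents in $\mathcal F'$. But both $A^-$ and $A^+$ have false parents. This proves the claim.

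Each bad member accounts for at most three such cases. Altogether, $a'\le w+6b'+3w\le10w$.

Finally, (11) and $b'\le w$ give $22w\le a+b$. Thus $a'+b'\le11w\le(a+b)/2$, which is (9). ∎

## Appendix E. Proofs of results in Section 4

Consider a scalar latent tree $(x_v)$ with unit variances and positive edge distances, whose observed nodes are its leaves. We lift it to dimension $l$.

Take independent standard vectors $\mathbf z,\mathbf w_i\in\mathbb R^{l-1}$, a small $\epsilon>0$, and parameters $\mathbf b_i\in\mathbb R^{l-1}$. Assign $(\mathbf z,x_v)$ to each hidden node $v$. Assign to the leaf $i$ the vector
$$(\mathbf z_i,\ x_i+\mathbf b_i^\top\mathbf z_i),\qquad \mathbf z_i=\sqrt{1-\epsilon^2}\,\mathbf z+\epsilon\mathbf w_i .$$
Shorten each scalar leaf edge by $-\frac{l-1}2\log(1-\epsilon^2)$, so that the lift has exactly the original information distances. As $\epsilon\to0$, this changes the scalar law by $o(1)$ in total variation. For small $\epsilon$, lifting preserves membership in $\mathcal T$ and in $\mathcal B$.

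The observed covariance of a lift is nonsingular. A further small perturbation of $\mathbf z$ along the internal edges, compensated in the same way, changes the observed law arbitrarily little. The bounds below therefore also hold if the full covariance is required to be nonsingular.

**Lemma 9.** Let $\mathcal P$ be a finite family of such scalar models with distinct trees. Suppose a decoder with $n$ samples has error at most $1/3$ under level-$m$ corruption, on all their lifts with small $\epsilon$.

(a) A randomized decoder identifies the members of $\mathcal P$ from $\max\{n-l+1,0\}$ clean scalar samples with error at most $0.34$.

(b) For distinct $P,P'\in\mathcal P$, we have $n\ge ml/(3\,\mathrm{TV}(P,P'))$, where the distance is between the laws of one observed sample.

*Proof.* (a) We may assume $n\ge l-1$. Let $\mathbf G_i$ be the $n\times(l-1)$ sample matrix of $\mathbf z_i$, and let $\mathbf y_i\in\mathbb R^n$ hold the samples of $x_i$. Choose orthonormal bases $\mathbf O_i$ of the orthogonal complements of the $\mathbf G_i$ that converge to a common basis as $\epsilon\to0$.

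Draw the parameters $\mathbf b_i$ independently from $\mathcal N(0,t^2\mathbf I)$. With $\mathbf G_i^+$ denoting the pseudoinverse, the last data column at leaf $i$ is
$$\mathbf O_i(\mathbf O_i^\top\mathbf y_i)+\mathbf G_i(\mathbf b_i+\mathbf G_i^+\mathbf y_i).$$
As $t\to\infty$, deleting the shifts $\mathbf G_i^+\mathbf y_i$ changes the joint law by $o(1)$ in total variation.

Given the $\mathbf G_i$, the family $(\mathbf O_i^\top\mathbf y_i)_i$ is Gaussian. As $\epsilon\to0$, its covariance tends to the nonsingular covariance of $n-l+1$ scalar samples, so its law converges in total variation. The law of the $\mathbf G_i$ does not depend on the tree. We can therefore simulate the decoder's input from $n-l+1$ scalar samples with arbitrarily small error.

(b) Assume $m\ge1$, and take $\mathbf b_i=t\mathbf 1$. The adversary couples each scalar sample $x\sim P$ maximally with a sample $x'\sim P'$. By Markov's inequality, more than $ml$ rows differ with probability at most $n\,\mathrm{TV}(P,P')/(ml)+o(1)$.

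In a differing row, one altered entry at leaf $i$ turns $x_i$ into $x_i'$. The adversary can either change the last coordinate or add $(x_i-x_i')/t$ to any one coordinate of $\mathbf z_i$. By cycling through the $l$ columns, it handles $ml$ rows within its budget.

The joint law of the $\mathbf z_i$ is nonsingular, so these shifts have vanishing effect in total variation as $t\to\infty$. The corrupted data from the lift of $P$ are thus within $n\,\mathrm{TV}(P,P')/(ml)+o(1)$ of clean data from the lift of $P'$. For the decoder to succeed on both, this distance must be at least $1/3$. ∎

**Proof of Theorem 3.** We use the following bound, which comes from $x-\log(1+x)\le x^2$ for $x\ge-1/2$. If $\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|\le\sigma_{\min}(\boldsymbol\Sigma')/2$, then
$$\mathrm{KL}\big(\mathcal N(0,\boldsymbol\Sigma)\,\|\,\mathcal N(0,\boldsymbol\Sigma')\big)\le\frac{\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|_F^2}{2\sigma_{\min}(\boldsymbol\Sigma')^2}.\tag{12}$$

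(a) Choose a perfect matching of $2\lfloor p/2\rfloor$ leaves. Give each matched pair a hidden parent at distance $\rho_{\min}$ from a hidden center. Place every leaf at distance $\rho_{\max}/2$ from the center, and attach an unmatched leaf directly to it. These scalar models satisfy the distance constraints of $\mathcal T$.

Put $\varrho=e^{-\rho_{\max}}$ and $\boldsymbol\Sigma_0=(1-\varrho)\mathbf I+\varrho\mathbf 1\mathbf 1^\top$. The observed covariance is $\boldsymbol\Sigma_0+\gamma\mathbf A$, where $\mathbf A$ is the adjacency matrix of the matching and
$$\gamma=\varrho(e^{2\rho_{\min}}-1)\le6.4/\Psi .$$
By (12), its divergence from $\mathcal N(0,\boldsymbol\Sigma_0)$ is at most $22p/\Psi^2$. There are at least $\max\{15,p^{p/6}\}$ matchings. Lemma 9(a) and Fano's inequality give $n-l+1\ge\Psi^2\log p/330$. Since $\Psi\ge e^4$, this implies $n-l\ge\Psi^2\log p/400$.

Two matchings that differ by one exchange of partners have total variation distance at most $11/\Psi$, by (12) and Pinsker's inequality. Lemma 9(b) gives $n\ge ml\Psi/33$. For $m\ge1$, this implies $n-l\ge ml\Psi/85$. The two bounds prove (a).

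If all $\mathbf b_i=0$, the node covariances are the identity, and $n$ lifted samples can be simulated from $n$ scalar samples. The same application of Fano's inequality gives the claim following Corollary 1.

(b) Give every scalar edge correlation $\theta$. For any binary tree, the observed covariance has unit diagonal and is at least $(1-\theta^2)\mathbf I$. Its divergence from $\mathcal N(0,\mathbf I)$ is therefore at most $-\frac p2\log(1-\theta^2)$, as in [1]. Lemma 9(a) and Fano's inequality over the $(2p-5)!!$ binary trees give $n-l+1\ge c(\theta)\log p$.

Now suppose $2\theta^2<1$, and put $h=\lfloor\log_2(p/4)\rfloor$. Join four complete binary trees of depth $h$ in two different quartet arrangements. Any extra leaves are supplied by replacing the same leaf with the same subtree in both models, which cannot increase the divergence.

Within each of the four subtrees, the covariance of the leaves given the root has constant row sums. Hence the deviations of the leaves from their average are independent of the four averages, and have the same law in both models.

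Each sum of leaves has variance at least $2^h$ and covariance $(2\theta)^h$ with its root. The correlations between different sums are thus at most $(2\theta^2)^h$. By (12), the divergence between the two models is at most $C(2\theta^2)^{2h}\le C(\theta)p^{-\nu}$ for large $p$. Lemma 9(a) and Pinsker's inequality give $n-l+1\ge c(\theta)p^\nu$.

For $p\ge C(\theta)$, the additive one is absorbed in both bounds, which proves (b). ∎
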